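# DIAGONAL CONVEXITY AND SOLVABILITY OF IMPLICIT VECTOR VARIATIONAL PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask when the C-diagonal convexity assumed in the existence theory of implicit vector variational problems is necessary. For a continuous function with values in a space ordered by m < ∞ criteria, we prove that the defining inequality for m + 1 points implies it for any number of points, whatever the dimension of the domain. The number m + 1 is optimal. It follows that, for continuous functions on a compact convex set of dimension n ≥ 1 in a Hausdorff locally convex space, C-diagonal convexity is necessary for solvability under all continuous strongly C-diagonally convex perturbations exactly when n ≥ m. For continuous bifunctions it is necessary exactly when m = 1 or n = ∞. The main tool is a rigidity theorem for the paratingent cone of a topological manifold.

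## 1. INTRODUCTION

Diagonal convexity was introduced for real bifunctions by Zhou and Chen [13]. Ansari, Yang and Yao [1] used a vector version, C-diagonal convexity, to prove the existence of solutions of implicit vector variational problems. For a function f, it says that the value of f at a barycentre never strictly dominates the corresponding mean value. With one criterion this is convexity, and two points suffice to test it. With several criteria the relation "does not strictly dominate" is not transitive, so the usual induction on the number of points fails. With n variables and m criteria, Carathéodory's theorem reduces the test to n + m points.

Converses of a related kind are known. John [6] and Lassonde [9] characterized proper quasimonotonicity and monotonicity, respectively, by the solvability of Minty variational inequalities. Kuroiwa, Popovici and Rocca [7] characterized cone-convexity by the cone-quasiconvexity of all linear perturbations. To our knowledge, it has not been asked how much of C-diagonal convexity is forced by the conclusion of the existence theorem in [1].

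In this paper we answer that question for continuous data on compact convex sets. The central result, Theorem 4.1, replaces n + m by the optimal number m + 1 for every continuous function. For differentiable functions this follows from Carathéodory's theorem applied modulo a tangent plane to the graph. A continuous graph may have no tangent plane, and Section 3 supplies a substitute: the paratingent cone of a topological ν-manifold either is a ν-dimensional subspace or meets the unit sphere in a set of dimension at least ν. Section 5 derives the necessary and sufficient conditions for existence. Section 6 applies Theorem 4.1 to the external stability used in the duality theory of [1].

## 2. PRELIMINARIES

Let X be a real Hausdorff locally convex space and K ⊂ X a convex set of dimension n ∈ {1, 2, …, ∞}. Let Y be a real topological vector space and C ≠ Y a closed convex cone with D = int C ≠ ∅. Fix e ∈ D, and let C\* be the cone of continuous linear functionals that are non-negative on C. By separation,

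$$D=\{z\in Y:\lambda(z)>0\ \text{ for all }\lambda\in C^*\setminus\{0\}\}. \tag{1}$$

The *number of criteria* is m = dim span C\* ∈ {1, 2, …, ∞}. For a pointed cone in a Euclidean space Y, it equals dim Y.

Given φ, g: K × K → Y, the *implicit vector variational problem* IVVP(φ, g) of [1] is to find $\bar x\in K$ such that

$$\varphi(\bar x,\bar x)+g(\bar x,\bar x)-\varphi(\bar x,y)-g(\bar x,y)\notin D\quad\text{for all }y\in K.$$

A *k-point violation* of φ consists of points $y_1,\dots,y_k\in K$, not necessarily distinct, and weights $t_j>0$ with sum 1, such that

$$\varphi(x,x)-\sum_j t_j\varphi(x,y_j)\in D,\qquad\text{where } x=\sum_j t_jy_j. \tag{2}$$

We call x its *centre* and the vector in (2) its *gap*. Condition $(J_k)$ means that there is no k-point violation. Condition $(J_\infty)$ means that there is no violation at all; this is the *C-diagonal convexity* of [1]. A bifunction is *strongly C-diagonally convex* [1] if the vector in (2) always lies in −C. A function f: K → Y is identified with the bifunction (x, y) ↦ f(y).

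**Remark 2.1.** If m < ∞, a basis of span C\* defines a continuous open surjection $\Lambda:Y\to\mathbb R^m$, and $D=\Lambda^{-1}(\Lambda D)$ by (1). Thus φ and Λφ have the same violations, with respect to D and ΛD. In studying violations we may then assume $Y=\mathbb R^m$.

Let Γ be a subset of a Euclidean space and p ∈ Γ. We use three cones.

- The *paratingent cone* T(p) consists of all limits of $(q_k-p_k)/s_k$, where $p_k,q_k\to p$ in Γ and $s_k\downarrow0$. It is closed and invariant under multiplication by all real numbers.
- The *contingent cone* Tan(p) is defined in the same way with $p_k=p$.
- The *Clarke cone* $\widehat T(p)$ consists of those a such that, for all $p_k\to p$ in Γ and $s_k\downarrow0$, there are $q_k\in\Gamma$ with $(q_k-p_k)/s_k\to a$.

**Lemma 2.1.** [11, Theorem 6.26] If Γ is locally closed at p, then $\widehat T(p)$ is a closed convex cone, and $a\in\widehat T(p)$ if and only if dist(a, Tan(q)) → 0 as q → p in Γ.

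**Lemma 2.2.** [5] The topological dimension of compact metric spaces has the following properties.

(a) It is monotone under inclusion, and a k-sphere has dimension k.

(b) A finite union of compact sets of dimension at most k has dimension at most k.

(c) A compact subset of $\mathbb R^N$ each of whose points has at most k rational coordinates has dimension at most k.

(d) A space of dimension at most k has finite open covers of arbitrarily small mesh in which no point lies in more than k + 1 sets.

We also use the additivity and homotopy invariance of the Brouwer degree modulo 2, and Borsuk's theorem that an odd continuous self-map of a sphere has odd degree. In dimension zero, the degree counts preimages.

## 3. PARATINGENT CONES

In this section ν ≥ 1, and γ is a homeomorphism of a non-empty open set $U\subset\mathbb R^\nu$ onto a subset Γ of a Euclidean space E with unit sphere S. The set Γ is locally compact, hence locally closed. For distinct x, y ∈ U put

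$$\sigma(x,y)=\frac{\gamma(y)-\gamma(x)}{|\gamma(y)-\gamma(x)|}.$$

The unit vectors of $T(\gamma(x_0))$ are exactly the cluster values of σ(x, y) as $x,y\to x_0$.

**Theorem 3.1.** Let $p=\gamma(x_0)$ and P = T(p) ∩ S. If dim P ≤ ν − 1, then T(p) is a linear subspace of dimension ν.

**Proof.** Fix a linear map $R:E\to\mathbb R^{\nu-1}$ of norm at most 1. We shall find a unit vector a ∈ ker R with $\pm a\in\widehat T(p)$. Let 0 < ε < 1.

*Step 1: an odd approximation of R.* Give P/± the metric min{|u − u′|, |u + u′|}. This space is a finite union of compact sets homeomorphic to subsets of P, so its dimension is at most ν − 1. Cover it by finitely many non-empty open sets of diameter less than ε, with no point in more than ν of them. Let $(\psi_j)$ be a subordinate partition of unity, and let $u_j\in P$ represent a point of the j-th set.

For u ∈ P, put $\theta_j(u)=\pm\psi_j([u])$ if $|u\mp u_j|<\varepsilon$, and $\theta_j(u)=0$ otherwise. These functions are odd and continuous. At most ν of them are non-zero at any point, and

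$$\sum_j|\theta_j(u)|=1,\qquad \Big|u-\sum_j\theta_j(u)u_j\Big|<\varepsilon .$$

Choose $b_j\in\mathbb R^{\nu-1}$ with $|b_j-Ru_j|<\varepsilon$ so that any ν − 1 or fewer of them are linearly independent. Then $\rho=\sum_j\theta_jb_j$ is odd and |ρ − R| < 2ε on P.

At each zero of ρ, exactly ν of the $\theta_j$ are non-zero. Hence the sign vector $(\operatorname{sgn}\theta_j)_j$ is locally constant on the zero set. It splits that set into disjoint non-empty compact sets $\pm N_1,\dots,\pm N_l$, each of diameter at most 2ε.

Choose open neighbourhoods $V_i$ of $N_i$ in S, of diameter less than 3ε, such that the 2l sets $\pm\overline V_i$ are pairwise disjoint. Extend ρ continuously to S and take its odd part, still denoted by ρ.

*Step 2: a secant direction available at every nearby point.* The compact set $\rho^{-1}(0)\setminus\bigcup_i(V_i\cup -V_i)$ misses P. So there is δ > 0 such that $B(x_0,2\delta)\subset U$ and, for distinct x, y in this ball,

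$$\rho(\sigma(x,y))=0\ \Longrightarrow\ \sigma(x,y)\in\bigcup_i(V_i\cup-V_i). \tag{3}$$

For a parameter α = (x, s, s′) with $|x-x_0|<\delta$, 0 < s < δ and 0 ≤ s′ < δ, define

$$\sigma_\alpha:S^{\nu-1}\to S,\qquad \sigma_\alpha(v)=\sigma(x-s'v,\ x+sv).$$

Let V be one of the sets $\pm V_i$. By (3), no zero of $\rho\circ\sigma_\alpha$ is mapped by $\sigma_\alpha$ into ∂V. Thus the zeros in $\sigma_\alpha^{-1}(V)$ form a compact set, and this remains true jointly in (α, v) when α runs through a segment. The degree modulo 2

$$d(V)=\deg_2\big(\rho\circ\sigma_\alpha,\ \sigma_\alpha^{-1}(V),\ 0\big)$$

is therefore defined. It is independent of α because the parameter set is convex.

Take s′ = s. Then $\sigma_\alpha$ is odd, so $d(V_i)=d(-V_i)$. Let χ: S → ℝ be odd, continuous and equal to 1 on every $V_i$. By (3), the odd map $F=(\rho,\chi)\circ\sigma_\alpha$ has no zero, so F/|F| has odd degree. Computing that degree at the point (0, 1) gives

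$$\sum_i d(V_i)=1\pmod 2.$$

Hence $d(V_i)=d(-V_i)=1$ for some i.

Now take s′ = 0. For every $x\in B(x_0,\delta)$ and every s ∈ (0, δ), there are points $y^\pm$ with $|y^\pm-x|=s$ and $\sigma(x,y^\pm)\in\pm V_i$. Choose $a_\varepsilon\in N_i$ and let s → 0. We obtain

$$|Ra_\varepsilon|<2\varepsilon,\qquad \operatorname{dist}\big(\pm a_\varepsilon,\operatorname{Tan}(\gamma(x))\big)\le3\varepsilon\quad\text{for all }x\in B(x_0,\delta).$$

*Step 3: conclusion.* Choose $\varepsilon_k\to0$ with $a_{\varepsilon_k}\to a$. Then |a| = 1, Ra = 0, and for every k

$$\limsup_{x\to x_0}\operatorname{dist}\big(\pm a,\operatorname{Tan}(\gamma(x))\big)\le 3\varepsilon_k+|a-a_{\varepsilon_k}|.$$

By Lemma 2.1, a belongs to the subspace $L=\widehat T(p)\cap-\widehat T(p)$. Since R was arbitrary, dim L ≥ ν.

Let $\tau=\lim(q_k-p_k)/s_k\in T(p)$ and b ∈ L. There are $q_k'\in\Gamma$ with $(q_k'-q_k)/s_k\to b$, so τ + b ∈ T(p). Consequently T(p) contains the subspace L + ℝτ for every τ ∈ T(p). As dim P ≤ ν − 1, each such subspace has dimension at most ν. Therefore T(p) = L and dim L = ν. □

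**Remark 3.1.** Characterizations of $C^1$ manifolds by paratingent cones go back to Severi; see Bigolin and Greco [2]. The closest result known to us is due to Rocha and Sampaio [10]: a definable topological manifold is $C^1$ if its paratingent cone has the dimension of the manifold at every point. Theorem 3.1 concerns a single point and needs no definability.

The next lemma uses the argument of Nöbeling's classical theorem on coordinate projections. Its bound is an analogue of the bound "codimension plus one" for ranks with respect to complex varieties [8].

**Lemma 3.1.** Let p ∈ Γ, T = T(p), W = span T and dim W = ν + r. Then r ≥ 0, and the following hold.

(a) If r ≥ 1, there is a subspace Z, spanned by r − 1 elements of T, such that T + Z has non-empty interior in W.

(b) Every vector of W is a sum of r + 1 elements of T.

**Proof.** If dim W ≤ ν, Theorem 3.1 gives T = W and r = 0. So assume r ≥ 1. Then dim(T ∩ S) ≥ ν by the same theorem.

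Use coordinates on W given by a basis contained in T. If (a) fails, every projection of T onto ν + 1 coordinates has empty interior. Fix an index i and a sign, and let

$$F=\{u\in T:\|u\|_\infty=1,\ u_i=\pm1\}.$$

For each set I of ν indices different from i, the coordinate projection $\pi_IF$ is compact. It is also nowhere dense, since otherwise the projection of the cone T onto the coordinates I ∪ {i} would have an interior point.

By Baire's theorem there is b ∈ W with $\pi_Ib\notin\pi_IF+\mathbb Q^\nu$ for all such I. After deleting the constant i-th coordinate, each point of F − b has at most ν − 1 rational coordinates. So dim F ≤ ν − 1. The union of the finitely many sets F is homeomorphic to T ∩ S, contradicting Lemma 2.2(b). This proves (a).

The interior O of T + Z in W is non-empty and invariant under all non-zero scalars. Hence W = O − O ⊂ T + T + Z. Each element of Z is a sum of r − 1 elements of T, and (b) follows. □

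We also need a simple form of Choquet's theorem on contingents and paratingents [4].

**Lemma 3.2.** For all x in a dense subset of U,

$$T(\gamma(x))\subset\operatorname{cl}\{t(\gamma(y)-\gamma(x)):t>0,\ y\in U\}.$$

**Proof.** For V in a countable base of S, let $G_V$ be the open set of those x ∈ U with σ(x, y) ∈ V for some y ≠ x. By Baire's theorem, the points lying on none of the boundaries $\partial G_V$ are dense. Let x be such a point and u a unit vector of T(γ(x)). Whenever u ∈ V, we have $x\in\overline{G_V}$, and hence $x\in G_V$. So u is a limit of vectors σ(x, y). □

## 4. CHARACTERIZATION OF DIAGONAL CONVEXITY

We first record what Carathéodory's theorem gives.

**Lemma 4.1.** If n, m < ∞, every bifunction satisfying $(J_{n+m})$ is C-diagonally convex.

**Proof.** Assume $Y=\mathbb R^m$ and take a violation with centre x and gap c. The non-zero vector (0, −c) is a positive combination of the vectors $(y_j-x,\ \varphi(x,y_j)-\varphi(x,x))$, which lie in a space of dimension n + m. It is therefore a positive combination of at most n + m of them. Normalizing the coefficients gives a violation. □

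We can now prove the main result.

**Theorem 4.1.** Let f: K → Y, where K may have any dimension. Suppose that

(i) m < ∞;

(ii) f is continuous on the convex hull of each finite subset of K.

Then the centre of every violation of f is a limit of centres of (m + 1)-point violations. In particular, f is C-diagonally convex if and only if it satisfies $(J_{m+1})$.

**Proof.** Assume $Y=\mathbb R^m$ and take a violation. Its points span a polytope of some dimension ν ≥ 1. Identify the affine hull of this polytope with $\mathbb R^\nu$, and let U be its interior.

By (ii), a violation persists under small changes of its points within the polytope. So the centres of violations with all points in U form an open set whose closure contains the given centre.

Put $E=\mathbb R^\nu\times\mathbb R^m$ and γ(x) = (x, f(x)) for x ∈ U. Let $x_0$ be any point of that open set at which the conclusion of Lemma 3.2 holds. It suffices to find an (m + 1)-point violation centred at $x_0$. Define

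$$\Omega=\{t\,(y-x_0,\ f(y)-f(x_0)+c):t>0,\ y\in U,\ c\in D\},\qquad \hat e=(0,e).$$

The set Ω is open, because f is continuous. It contains $\hat e$ and is invariant under positive scalars and under addition of $\mathbb R_+\hat e$. By the choice of $x_0$,

$$T:=T(\gamma(x_0))\subset\overline\Omega .$$

There is a k-point violation in U with centre $x_0$ if and only if 0 is a sum of k elements of Ω. It is enough to prove the following:

(∗) *0 is a sum of at most m + 1 elements of $\overline\Omega$, at least one of which lies in Ω.*

Indeed, we can then approximate the other terms by elements of Ω and absorb the error in the term that lies in the open set Ω.

Let W = span T and dim W = ν + r. By Lemma 3.1, 0 ≤ r ≤ m.

*Case 1: r < m.* Since $x_0$ is the centre of a violation in U, some finite sum of elements of Ω is zero. By openness we may alter one term to obtain $\sum_j\omega_j=-\eta\hat e$, with $\omega_j\in\Omega$ and η > 0.

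The quotient E/W has dimension m − r. Carathéodory's theorem for cones gives an index set I with |I| ≤ m − r and numbers $\alpha_j>0$ such that

$$w=\eta\hat e+\sum_{j\in I}\alpha_j\omega_j\in W.$$

If I is non-empty, absorb $\eta\hat e$ in one of the other terms. Whether or not I is empty, w is then a sum of at least one and at most m − r elements of Ω. By Lemma 3.1(b), −w is a sum of r + 1 elements of T. This gives (∗).

*Case 2: r = m.* Now W = E. Take Z from Lemma 3.1(a), and let O = −O be the non-empty interior of T + Z. Since $T\subset\overline\Omega$, the set G = O ∩ (Ω + Z) is open and dense in O. The same holds for −G, so the two sets meet. Hence

$$\omega+\omega'+z=0\quad\text{for some }\omega,\omega'\in\Omega,\ z\in Z.$$

As z is a sum of m − 1 elements of T, this gives (∗). □

We next show that both bounds are optimal for every K and every C to which they apply.

**Theorem 4.2.** Let q be an integer with 1 ≤ q ≤ m.

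(a) There is a continuous function f: K → Y satisfying $(J_q)$ but not $(J_{q+1})$.

(b) If n < ∞, there is a continuous bifunction φ: K × K → Y satisfying $(J_{n+q-1})$ but not $(J_{n+q})$.

**Proof.** It suffices to find examples for $(\mathbb R^q,\mathbb R^q_+)$. To see this, choose linearly independent $\lambda_1,\dots,\lambda_q\in C^*$ with $\lambda_i(e)=1$. Choose $e_2,\dots,e_q\in Y$ with $\lambda_i(e_j)=\delta_{ij}$, and put $e_1=e-\sum_{j\ge2}e_j$. If $(\varphi_1,\dots,\varphi_q)$ has a violation with gap $(c_1,\dots,c_q)$, the same points and weights give $\varphi=\sum_i c_i^{-1}\varphi_ie_i$ the gap e. Conversely, by (1), every violation of φ is a violation of all the $\varphi_i$.

(a) Let $\beta_2,\dots,\beta_q\ge0$ be smooth functions on ℝ with pairwise disjoint supports in (3, 4), and with $\beta_i(a_i)>0$ for some $a_i$. Define $h:\mathbb R\to\mathbb R^q$ by

$$h_1(s)=(s^2-1)^2,\qquad h_i=-\beta_i\quad(2\le i\le q).$$

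Put a small positive weight at each $a_i$ and divide the remaining weight equally between −1 and 1. This is a (q + 1)-point violation.

Now consider any violation of h, with centre s. The convex function $(\max\{u^2-1,0\})^2$ lies below $h_1$ and agrees with it outside (−1, 1), so |s| < 1. Then $h_i(s)=0$ for i ≥ 2, so the violation has a point in each of the q − 1 supports. Its points are not all equal, so one of them is less than s. Finally,

$$h_1(u)\ge h_1(s)+2(u-s)\quad\text{for }u\le s\text{ and for }u\ge3,$$

because $h_1'\le2$ on (−∞, 1] and $h_1(u)\ge2u+3$ on [3, ∞). So the violation also has a point in (s, 3). It therefore has at least q + 1 points.

Take f = h ∘ ℓ, where ℓ is a continuous affine functional mapping a segment of K onto [−1, 4].

(b) Identify the affine hull of K with $\mathbb R^n$ so that 0 ∈ int K. Choose affinely independent $v_0,\dots,v_n\in K$ with sum 0. Let $\ell_j$ be the linear functional with $\ell_j(v_i)=-1$ for i ≠ j, so that $\ell_j(v_j)=n$.

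Choose further distinct non-zero points $v_{n+1},\dots,v_{n+q-1}\in K$. For 0 ≤ j < n + q take continuous $\beta_j\ge0$ on $\mathbb R^n$ with $\beta_j(v_j)=1$, whose supports are pairwise disjoint and omit 0. Put

$$\psi_1=\max_{0\le j\le n}\big(\ell_j-(n+1)\beta_j\big),\qquad \psi_i=-\beta_{n+i-1}\quad(2\le i\le q),$$

and φ(x, y) = ψ(y − x). Note that ψ(0) = 0.

In a violation, the displacements y − x have mean zero. For j ≤ n, we have $\psi_1\ge\ell_j$ off the support of $\beta_j$, so some displacement lies in that support. For j > n, the other coordinates of ψ force the same conclusion. Hence every violation has at least n + q points.

On the other hand, $\psi_1(v_j)=-1$ for j ≤ n. Give small positive weights to the additional points, and choose weights near 1/(n + 1) at $v_0,\dots,v_n$ so that the centre is 0. This is an (n + q)-point violation. □

**Remark 4.1.** (a) The centre must be allowed to move in Theorem 4.1. For the function ψ above, with q = m, the origin is the centre of a violation but of none with fewer than n + m points.

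(b) Continuity cannot be omitted. For $C=\mathbb R^2_+$, every violation of $f=(\psi_1,\mathbf 1_{\{0\}})$ has centre 0. So f satisfies $(J_n)$ but not $(J_{n+1})$, and n can be arbitrarily large.

## 5. EXISTENCE RESULTS

In this section K is compact. We call a continuous bifunction φ *universally solvable* if IVVP(φ, g) has a solution for every continuous strongly C-diagonally convex g. By [1, Theorem 3.1], C-diagonal convexity is sufficient for this. The exact condition is as follows, with ∞ + 1 = ∞.

**Theorem 5.1.** Let K be compact and φ: K × K → Y continuous. The following are equivalent.

(i) φ is universally solvable.

(ii) IVVP(φ, g) has a solution whenever g is continuous and g(x, y) = ⟨p(x), y − x⟩, with p an affine map from X to the space L(X, Y) of continuous linear operators.

(iii) φ has no violation with affinely independent points.

(iv) φ satisfies $(J_{n+1})$.

**Proof.** (i) ⇒ (ii). A bifunction that is affine in y is strongly C-diagonally convex.

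(ii) ⇒ (iii). Take a violation with affinely independent points $y_j$, weights $t_j$, centre $x_0$ and gap c. Up to a factor, the only linear relation among the vectors $y_j-x_0$ has coefficients $t_j$. The vectors $\varphi(x_0,y_j)-\varphi(x_0,x_0)+c$ satisfy the same relation. By the Hahn–Banach theorem there is l ∈ L(X, Y) with

$$l(y_j-x_0)=\varphi(x_0,y_j)-\varphi(x_0,x_0)+c\quad\text{for all }j.$$

Put Δ(x, y) = φ(x, x) − φ(x, y) + l(y − x). Since $\Delta(x_0,y_j)=c$, there is an open neighbourhood V of $x_0$ in K on which $\Delta(x,y_j)\in D$ for all j.

By compactness there is a continuous linear map $A:X\to\mathbb R^N$ with $|A(x-x_0)|\ge1$ on K ∖ V. There is also M > 0 with $\Delta(x,x_0)+Me\in D$ for all x ∈ K. Define

$$g(x,y)=M\big(A(x-x_0)\cdot A(y-x)\big)e-l(y-x).$$

This has the form required in (ii), and h = φ + g satisfies

$$h(x,x)-h(x,y)=\Delta(x,y)+M\big(A(x-x_0)\cdot A(x-y)\big)e. \tag{4}$$

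If x ∉ V, the vector (4) lies in D for $y=x_0$. If x ∈ V, it lies in D for some $y=y_j$, because

$$\sum_jt_j\,A(x-x_0)\cdot A(x-y_j)=|A(x-x_0)|^2\ge0.$$

So IVVP(φ, g) has no solution.

(iii) ⇒ (i). We use Browder's argument [3]. Suppose that g is continuous and strongly C-diagonally convex and that IVVP(φ, g) has no solution. With h = φ + g, the open sets

$$G_y=\{x\in K:h(x,x)-h(x,y)\in D\}$$

cover K. Take a finite subcover $(G_{y_j})$ and a subordinate partition of unity $(\psi_j)$. By Brouwer's theorem, the map $x\mapsto\sum_j\psi_j(x)y_j$ has a fixed point x in the convex hull of the $y_j$.

By Carathéodory's theorem, x is a convex combination $\sum_j t_jy_j$, with positive weights, of an affinely independent subfamily for which $x\in G_{y_j}$. Then $h(x,x)-\sum_jt_jh(x,y_j)\in D$. Adding $\sum_jt_jg(x,y_j)-g(x,x)\in C$ gives a violation of φ, contrary to (iii).

(iii) ⇔ (iv). Affinely independent subsets of K have at most n + 1 points, so (iv) implies (iii). Conversely, take a violation with points $y_1,\dots,y_k$, where k ≤ n + 1, and take affinely independent $z_1,\dots,z_k\in K$. The points $(1-s)y_j+sz_j$ are affinely independent for all but finitely many s. For small s > 0 they still give a violation. □

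Combining this with Section 4 answers the question of the introduction.

**Theorem 5.2.** Let K be compact.

(a) A continuous function f: K → Y is universally solvable if and only if it satisfies $(J_{\min\{n,m\}+1})$. When this index is finite, it cannot be lowered.

(b) Universal solvability is equivalent to C-diagonal convexity for all continuous functions K → Y if and only if n ≥ m.

(c) It is equivalent to C-diagonal convexity for all continuous bifunctions K × K → Y if and only if m = 1 or n = ∞.

**Proof.** The equivalence in (a) follows from Theorems 5.1 and 4.1. Sharpness follows from Theorem 4.2(a) with q = min{n, m}.

If n = ∞, Theorem 5.1 gives the equivalences in (b) and (c). So let n < ∞.

For (b), if n ≥ m, then $(J_{n+1})$ implies $(J_\infty)$ by Theorem 4.1. If n < m, Theorem 4.2(a) with q = n + 1 gives a universally solvable function that is not C-diagonally convex.

For (c), use Lemma 4.1 if m = 1, and Theorem 4.2(b) with q = 2 otherwise. □

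## 6. EXTERNAL STABILITY

For A ⊂ Y put Sup A = {u ∈ cl A : (A − u) ∩ D = ∅}. Following [1], the conjugate and biconjugate of f: X → Y are

$$f^*(l)=\operatorname{Sup}\{l(y)-f(y):y\in X\},\qquad f^{**}(x)=\operatorname{Sup}\bigcup_{l\in L(X,Y)}\big(l(x)-f^*(l)\big).$$

The function f is *externally stable* at x if $f(x)\in f^{**}(x)$.

**Corollary 6.1.** Let m < ∞ and let f: X → Y be continuous. Then f satisfies $(J_{m+1})$ if and only if, for each x ∈ X, there are $\lambda\in C^*$ with λ(e) = 1 and $x^*\in X^*$ such that

$$\lambda\big(f(y)-f(x)\big)\ge x^*(y-x)\quad\text{for all }y\in X. \tag{5}$$

In that case f is externally stable at every point.

**Proof.** Averaging (5) and using (1) excludes every violation with centre x.

Conversely, assume $(J_{m+1})$. The convex hull H of {(y, z) : z ∈ f(y) + D} is open, and by Theorem 4.1 it omits (x, f(x)). Hence there are continuous linear functionals with $\lambda(z-f(x))>x^*(y-x)$ on H. Taking y = x shows that λ is positive on D. Normalizing and letting z → f(y) gives (5).

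The last assertion follows by the usual subgradient argument; compare [12]. For $l=x^*(\cdot)e$, inequality (5) gives $l(x)-f(x)\in f^*(l)$. Thus f(x) belongs to the union defining $f^{**}(x)$. For any l′ and any $u\in f^*(l')$, the definition of the conjugate gives l′(x) − u − f(x) ∉ D. So $f(x)\in f^{**}(x)$. □

**Remark 6.1.** In general λ must depend on x. Let $C=\mathbb R^2_+$, and let the components of f be non-zero, non-negative continuous functions on ℝ with disjoint compact supports. At every point one component attains its minimum, so (5) holds. Yet no non-zero linear combination of the components is convex.
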